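# Small Networks for Smooth Shipping Cost Functions of Production-Transportation Problems with Any Fixed Number of Factories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many warehouses and terminals a production-transportation problem with $p$ factories needs if its optimal shipping cost is to match a prescribed function $f$ within $\varepsilon$ on a compact set. Let $p$ be fixed and let $f$ have a positive definite Hessian. Assume that $f$ is *strictly attainable*: it is a limit of shipping cost functions, and remains so when a small quadratic is subtracted from its Legendre transform. We prove that a number polylogarithmic in $1/\varepsilon$ suffices if $f$ is analytic. If $f$ is of class $C^k$ with $k>(p+3)/2$, then $\varepsilon^{-(p-1)/k}$ times a polylogarithmic factor suffices, and for approximating the Legendre transform this exponent is optimal. Locally, the assumption holds whenever the mixed second derivatives of the transform are negative, while their nonpositivity is necessary. These are existence results, and the networks have real data.

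**Key words:** Global optimization, production-transportation problem, minimum cost flow, optimal value function, approximation by networks.

## 1. Introduction

Consider a firm that supplies its terminals from $p$ factories and a number of warehouses. Once the vector $y$ of factory outputs is chosen, the cheapest way of shipping has a cost $f(y)$, the optimal value of a Hitchcock problem. The firm wants to minimize $F=f+g$, where $g$ is a concave production cost.

Exact methods for this problem depend on the shape of $f$. Without warehouses, the problem is strongly polynomial for fixed $p$ [18]. With warehouses and $p=2$, Kuno and Utsunomiya [14] showed how to trace the affine pieces of $f$ in pseudo-polynomial time, and Klinz and Tuy [12] gave a dual method. These results lead to two converse questions. Which functions of $p$ outputs can the warehouses produce, and how many warehouses does it take? If the answers were restrictive, there would be structure left for algorithms to exploit.

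Some restrictions are known. The conjugate of $f$ is submodular [15], and in discrete settings this does not guarantee a network representation [16, 21]. On the other hand, Zadeh's networks [20], as tuned by Disser and Skutella [6], interpolate a parabola at exponentially many points. The same folding gives small linear programs for the disc [3] and for cyclic polytopes [4]; see also [11]. Deep neural networks approximate $C^k$ and analytic functions at the rates obtained below [19, 7]. Those linear programs and neural networks use arbitrary linear combinations of variables, however. In a flow network each arc sees only the difference of two prices, and every approximant is convex and submodular.

We show that for smooth functions these restrictions cost almost nothing in size. Fix $p$. Suppose that $f$ has a positive definite Hessian and can be approximated by shipping costs at all, with a margin defined in Section 2. Then accuracy $\varepsilon$ on a compact set needs only polylogarithmically many warehouses and terminals if $f$ is analytic. It needs at most $\varepsilon^{-(p-1)/k}$ of them, up to logarithmic factors, if $f\in C^k$ with $k>(p+3)/2$. For comparison, any such approximant has at least a constant times $\varepsilon^{-(p-1)/2}$ affine pieces on a ball. The function $f$ need not be separable, and it need not come from any finite network with nonlinear arcs.

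Section 2 passes from outputs to prices. Section 3 prepares the univariate building blocks. Section 4 shows that a network can add a plane wave in any direction to a quadratic, and deduces the main theorem. Section 5 gives a local criterion, a compression result for networks of arbitrary size, and a lower bound. It also shows that $F$ can approximate an arbitrary analytic function. Section 6 lists what remains open.

## 2. Reduction to a Function of Prices

With factories $1,\dots,p$, warehouses $p+1,\dots,m$ and $n$ terminals, the shipping cost is

$$
f(y)=\min\Big\{\sum_{i,j}c_{ij}x_{ij}\ \Big|\ \sum_jx_{ij}=y_i\ (i\le p),\ \ \sum_jx_{ij}=a_i\ (i>p),\ \ \sum_ix_{ij}=b_j,\ \ x\ge0\Big\}.
$$

We shift the outputs so that they lie in $H=\{y\in\mathbb R^p\mid\sum_iy_i=0\}$.

A *network* $N$ is a directed multigraph with $p$ distinguished nodes, called *poles*, and a constant $c_0$. Each arc $a$ has finite real bounds $l_a\le x_a\le u_a$ and a real unit cost $c_a$. Let $f_N(y)$ be $c_0$ plus the least cost of a flow with net outflow $y_i$ at pole $i$ and zero at all other nodes. We assume that some $y$ is feasible. The *size* of $N$ is its number of arcs.

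Networks and transportation problems give the same functions, up to a shift of $y$ and an additive constant. Indeed, a transportation problem becomes a network when one feasible flow is subtracted. Conversely, make the lower bounds zero and apply the standard transformation used in [14, Section 5]. Each node becomes a source. Each arc $a=(i,j)$ becomes a terminal with demand $u_a$, served by $i$ at cost $c_a$ and by $j$ at no cost. All other routes get a prohibitive cost, and the poles are the factories. A network of size $\sigma$ thus needs $O(\sigma)$ warehouses and terminals.

Let $\Phi_N(v)=\sup_y\{v\cdot y-f_N(y)\}$ be the conjugate of $f_N$. By linear programming duality,

$$
\Phi_N(v)=-c_0+\min\sum_{a=(i,j)}\psi_a(v_i-v_j),\qquad \psi_a(t)=\max\{l_a(t-c_a),\,u_a(t-c_a)\},\tag{2.1}
$$

where the minimum is over the prices of the nodes that are not poles. Adding a constant to all prices changes nothing. We therefore identify functions on $H$ with functions on $\mathbb R^p$ that have this invariance.

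Identifying the poles of two networks adds their functions $\Phi_N$. Changing the data of a network multiplies $\Phi_N$ by a positive number, or substitutes $\lambda v+\xi$ for $v$, where $\lambda>0$. An affine function is added by $O(p)$ arcs with $l_a=u_a$. For two poles we use the scalar variables $y=y_1$ and $z=v_1-v_2$. In that case a series connection adds the functions $f_N$, and $f_N$ can be scaled and translated in the same way.

For a function $\Phi$ on a compact set $K\subset H$, let $s(\Phi,K,\varepsilon)$ be the least size of a network with $|\Phi_N-\Phi|\le\varepsilon$ on $K$. Put

$$
Q(v)=\tfrac12\sum_{i<j}(v_i-v_j)^2 .
$$

We call $\Phi$ *attainable* on an open set $U\subset H$ if $s(\Phi,K,\varepsilon)<\infty$ for every compact $K\subset U$ and every $\varepsilon>0$. We call it *strictly attainable* if $\Phi-\delta Q$ is attainable for some $\delta>0$. The attainable functions form a convex cone containing $Q$. Throughout, $p\ge2$ is fixed and $\varepsilon<1/2$.

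Let $f$ be a $C^2$ function on an open set $U\subset H$, with a positive definite Hessian and an injective gradient. The last condition is automatic if $U$ is convex. The *Legendre transform* of $f$ is defined on $\nabla f(U)$ by $\Phi(\nabla f(y))=y\cdot\nabla f(y)-f(y)$. It has the same properties and the same smoothness as $f$, and its transform is $f$.

LEMMA 2.1. *Let $K\subset U$ be compact and let $K'\subset U$ be a compact neighborhood of $K$. For all small $\varepsilon$, every convex function $\tilde f$ on $H$ with $|\tilde f-f|\le\varepsilon$ on $K'$ satisfies $|\tilde f^*-\Phi|\le\varepsilon$ on $\nabla f(K)$.*

*Proof.* Choose $\rho,\mu>0$ such that $K'$ contains the ball of radius $\rho$ about each point of $K$, and $\nabla^2f\succeq\mu I$ on $K'$. Let $y\in K$ and $v=\nabla f(y)$. On the ball about $y$,

$$
v\cdot y'-f(y')\le\Phi(v)-\mu|y'-y|^2/2,
$$

with equality at $y'=y$. If $4\varepsilon<\mu\rho^2$, the concave function $v\cdot y'-\tilde f(y')$ is smaller on the boundary of the ball than at its center. Its supremum over $H$ is therefore its maximum on the ball, which is within $\varepsilon$ of $\Phi(v)$. □

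The lemma also applies with $f$ and $\Phi$ interchanged. Approximating $f$ by functions $f_N$ is thus equivalent to approximating $\Phi$ by functions $\Phi_N$, with the same networks. We call $f$ strictly attainable when $\Phi$ is.

## 3. Networks for Univariate Functions

All networks in this section have two poles. We write $t^+=\max\{t,0\}$.

### 3.1. Minimum gates

A *term* is an expression $\alpha(a+a'+c)^+$, $\alpha(a+c)^+$ or $\beta a+c$. Here $a,a'$ are variables or negated variables, and $\alpha\ge0$, $\beta$, $c$ are constants. A *program* is a sum of terms in which some variables are inputs. It *computes* the function of the inputs obtained by minimizing over the other variables; this function will always be finite. The size of a program is its number of terms.

The next lemma is the usual doubling of variables, as in [8].

LEMMA 3.1. *A univariate function computed by a program of size $\sigma$ equals $\Phi_N$ for a network of size at most $2\sigma$. Conversely, if $N$ has size $\sigma\ge1$, then $\Phi_N$ is computed by a program of size $O(\sigma)$.*

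*Proof.* Give each variable $a$ two nodes $[a]$ and $[-a]$, and read $a$ as $v_{[a]}-v_{[-a]}$. The two nodes of the input are the poles. A term in one variable is then one arc in (2.1). Replace $\alpha(a+a'+c)^+$ by the two arcs

$$
\alpha\big(v_{[a]}-v_{[-a']}+c/2\big)^++\alpha\big(v_{[a']}-v_{[-a]}+c/2\big)^+ .
$$

The two arguments add up to $a+a'+c$, so the value does not decrease. It is unchanged when $v_{[-a]}=-v_{[a]}$ for all variables. Every assignment to the variables arises from such prices, so the minima agree. The converse is (2.1) with $v_2=0$. □

LEMMA 3.2. *Let $\Psi(u,z)$ be computed by a program of size $\sigma$ and be $w$-Lipschitz in $z$. Let $a,a'$ have the form $\pm u_i+c$, and put $z_0=\min\{a,a'\}$. Then $\Psi(u,z_0)-wz_0$ is computed by a program of size $\sigma+3$.*

*Proof.* The function $\Psi(u,z)-wz+2w(z-a)^++2w(z-a')^+$ is nonincreasing for $z\le z_0$ and nondecreasing for $z\ge z_0$. Minimize it over $z$. □

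We call $z_0$ a *gate* of *weight* $w$. The first application is Zadeh's construction [20].

LEMMA 3.3. *If $s_1,\dots,s_r$ is an arithmetic progression, then $\sum_j(z-s_j)^+$ is computed by a program of size $O(\log 2r)$.*

*Proof.* It suffices to treat $\sum_j|z-s_j|$ for a progression symmetric about zero. With $z_0=\min\{z,-z\}$, this sum equals

$$
\sum_{s_j<0}|z_0-s_j|-\lceil r/2\rceil z_0+\text{const}.
$$

The first part is a translate of a sum of the same kind with $\lfloor r/2\rfloor$ terms, and it is $\lfloor r/2\rfloor$-Lipschitz. Apply Lemma 3.2 and induction. □

### 3.2. Switching between two patterns of breakpoints

The *jump* of a piecewise affine function at a point is the increase of its slope there. For an integer $M\ge1$, put $r_0=3M$ and $r_1=M$. For $\iota\in\{0,1\}$, a *tooth of type $\iota$* consists of jumps $3M/r_\iota$ at $r_\iota$ points spaced one unit apart. Its center is the mean of these points. The two types have the same total jump.

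We now let a Boolean formula choose the type of each tooth. The idea that a large regular part can pay for a small computed perturbation appears, for nonnegative rank, in Hrubeš [10].

LEMMA 3.4. *Let $B:\{0,\dots,2^\nu-1\}\to\{0,1\}$ be computed from the binary digits of its argument by a formula of depth at most $D$. There is an integer $R=(2\nu 2^D)^{O(1)}$, depending only on $\nu$ and $D$, with the following property. For every $M\ge1$ and $T=RM$, there is a network of size $O(R+\log M)$ such that the jumps of $f_N$ on $0<y<(2^\nu-1)T$ are exactly those of the teeth of type $B(J)$ centered at $JT$, for $0\le J<2^\nu$.*

*Proof.* Define $\theta_\iota$ on $[0,1]$ by $\theta_\iota(0)=0$ and by the slopes $-(r_\iota-1)/2,\dots,(r_\iota-1)/2$ on $r_\iota$ consecutive intervals of equal length. It is symmetric about $1/2$ and nonincreasing on $[0,1/2]$. We will compute a function that, for $J\le z\le J+1$, equals

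$$
T\sum_{j\ge1}(z-j)^++\theta_{B(J)}\big(\operatorname{dist}(z,\mathbb Z)\big).\tag{3.1}
$$

This function takes each point of the $J$th tooth as its slope on an interval of length $1/r_{B(J)}$. Its conjugate, multiplied by $3M$, therefore has the required jumps, and Lemma 3.1 gives the network.

Put

$$
\hat\theta_\iota(t)=\frac{3M-r_\iota+1}{2}\,t^++\sum_{j=1}^{r_\iota-1}(t-j/r_\iota)^+,\qquad \Psi(t)=\hat\theta_1(t)+\hat\theta_0(-t).
$$

The function $\hat\theta_\iota$ vanishes for $t\le0$ and equals $\theta_\iota(t)+3Mt/2$ on $[0,1]$. The function $\Psi$ is $3M$-Lipschitz, and by Lemma 3.3 it has a program of size $O(\log2M)$.

*Step 1: the formula.* The binary digits $J_i$ of $J$ are parities of its Gray digits $J_i\oplus J_{i+1}$. Hence $B$ has a formula in the Gray digits, made of negations and binary ANDs, with at most $E=O(D+\log 2\nu)$ ANDs on any path.

Take inputs $e_0,\dots,e_{\nu-1},t$. Say that they *represent* $J$ if $0\le t\le\min\{1,|e_0|,\dots,|e_{\nu-1}|\}$, with $e_i\ge0$ when the $i$th Gray digit is 1 and $e_i\le0$ otherwise. We give each node of the formula a *signal*, which on such inputs is $t$ if the node is true and $-t$ if it is false.

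- A leaf reading digit $i$ has two gates $u^\pm=\min\{t,\pm e_i\}$ of weight $6M5^E$, and two gates $\tilde u^\pm=\min\{t,-u^\pm\}$ of weight $3M5^E$. Its signal is $\tilde u^-$. On representing inputs, $u^++u^-=t-|e_i|$ and $\tilde u^++\tilde u^-=0$.
- A negation changes the sign of the signal.
- An AND with $j$ ANDs above it and incoming signals $a,a'$ has four gates $\min\{\pm a,\pm a'\}$, each of weight $3M5^j$. Its signal is $\min\{a,a'\}$. On representing inputs the four gates sum to $-2t$.

Let $G_0(e,t)$ be $\Psi$ of the root signal, minus the weighted sum of all gates. Compositions of minima and sign changes are 1-Lipschitz in the maximum norm. A gate of an AND with $j$ ANDs above it affects only $\Psi$ and the gates of those $j$ nodes. Their total Lipschitz constant is at most

$$
3M\big(1+4(1+5+\dots+5^{j-1})\big)=3M5^j .
$$

In the same way the constant is at most $3M5^E$ for $\tilde u^\pm$ and at most $6M5^E$ for $u^\pm$. So Lemma 3.2 can be applied to the gates from the root down. It shows that $G_0$ has a program of size $O(2^E+\log2M)$.

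On inputs representing $J$, the identities above give

$$
G_0=\theta_{B(J)}(t)+\sum_iw_i|e_i|+\kappa t,
$$

where $0\le w_i\le6M10^E$ and $|\kappa|\le6M10^E$. These constants do not depend on $J$. Put $G=G_0-\kappa t$ and $W=40M10^E$. Summing the weights shows that $G$ is $W$-Lipschitz in the maximum norm.

*Step 2: eliminating $t$.* Let

$$
G_1(e,d)=\min_t\Big\{G(e,t)+W\big[(-t)^++(t-d)^++(t-1+d)^+\big]\Big\}.
$$

This function is finite and $3W$-Lipschitz. Suppose $0\le d\le1$, and put $t_0=\min\{d,1-d\}$. The penalty ensures that the minimum is attained in $[0,t_0]$. If $(e,t_0)$ represents $J$, the monotonicity of $\theta_{B(J)}$ therefore gives

$$
G_1(e,d)=\theta_{B(J)}(t_0)+\sum_iw_i|e_i| .\tag{3.2}
$$

*Step 3: reading the digits.* Put $d_\nu=z$ and, for $i=\nu-1,\dots,0$,

$$
d_i=\min\{d_{i+1},\,2^{i+1}-d_{i+1}\},\qquad e_i=d_{i+1}-2^i .
$$

Let $z\in[J,J+1]\subset[0,2^\nu]$. Then $d_i=\operatorname{dist}(z,2^{i+1}\mathbb Z)$. The number $|e_i|=2^i-d_i$ is the distance from $z$ to the odd multiples of $2^i$, and the sign of $e_i$ gives the $i$th Gray digit of $J$. Also $\min\{d_0,1-d_0\}=\operatorname{dist}(z,\mathbb Z)$. Thus (3.2) applies with $d=d_0$.

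Choose $R\ge320\cdot10^E+\nu$, so that $T\ge8W$. Give the gate $d_i$ the weight $\omega_i=2^{i-1}T-w_i$. Then

$$
\omega_i-\sum_{j<i}\omega_j\ \ge\ T/2-w_i\ \ge\ 3W .
$$

So Lemma 3.2 applies to $d_0,d_1,\dots,d_{\nu-1}$ in turn. We obtain a program for $G_1-\sum_i\omega_id_i$, which by (3.2) equals

$$
\theta_{B(J)}\big(\operatorname{dist}(z,\mathbb Z)\big)-\frac T2\sum_i2^id_i+\text{const}.
$$

At an integer in $(0,2^\nu)$ divisible by exactly $2^j$, the jump of $\sum_i2^id_i$ is $-2\cdot2^j+2(2^j-1)=-2$. Adding an affine function therefore gives (3.1). □

### 3.3. Analytic functions

We next write a polynomial with nearly constant curvature as a sum of such rows of teeth.

LEMMA 3.5. *Let $1\le b\le L$. Let $P$ be an integer polynomial whose degree and coefficient lengths are at most $L$. Put $\delta=1/(3b)$, and suppose that for some $\mu>0$,*

$$
\mu\le P(k-1)-2P(k)+P(k+1)\le(1+\delta)\mu\qquad(-2^b\le k\le2^{b+1}).
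$$

*Then the piecewise affine interpolant of $P$ at $0,1,\dots,2^b$ equals $f_N$ for a network of size $(2L)^{O(1)}$.*

*Proof.* We may assume that $L$ is large and that $\mu$ is the least of these second differences, hence an integer. Let $h$ interpolate $P(k)-\mu k(k-1)/2$ at the integers of $[-2^b,2^{b+1}]$. Its jumps lie in $[0,\delta\mu]$.

For $M=1,2,4,\dots,2^b$, call $\{kM,\dots,kM+M-1\}$ the $k$th *cell*, and let $a_k^M$ be the value of $h$ at its center. Define $w^M$ on $\{0,\dots,2^b-1\}$ by giving it the value

$$
(a^M_{k-1}-2a^M_k+a^M_{k+1})/M^2
$$

on the $k$th cell. Then $w^1$ is the jump of $h$, and $w^{2^b}$ is a nonnegative constant.

Fix $M<2^b$. Following Chaikin's subdivision rule [5], put

$$
\tilde a_{2j}=\tfrac34a_j^{2M}+\tfrac14a_{j-1}^{2M},\qquad \tilde a_{2j+1}=\tfrac34a_j^{2M}+\tfrac14a_{j+1}^{2M},\qquad c_k=(\tilde a_k-a_k^M)/M^2,
$$

for indices $k$ with $-1\le k\le2^b/M$. Put $c_k=0$ for other $k$. The second difference of $\tilde a$ at $2j$ and at $2j+1$ is a quarter of that of $a^{2M}$ at $j$. Hence, on the $k$th cell,

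$$
w^M-w^{2M}=-c_{k-1}+2c_k-c_{k+1}.\tag{3.3}
$$

The number $\tilde a_k$ is the value, at the center of the $k$th cell, of a chord of $h$ whose ends are at distances $M/2$ and $3M/2$. Thus $c_k\ge0$. Let $q$ interpolate $y^2/2$ at the integers. Then $\delta\mu q-h$ is convex and $0\le q-y^2/2\le1/8$, so

$$
M^2c_k\le\delta\mu(3M^2+1)/8\le\delta\mu M^2/2 .
$$

The numbers $8M^2c_k$ are integers. Their binary expansions give

$$
c_k=\sum_i\eta_iB_i(k),\qquad B_i(k)\in\{0,1\},\qquad \eta_i=2^i/(8M^2),\qquad \sum_i\eta_i\le\delta\mu,
$$

with $L^{O(1)}$ digits.

For each $i$, center a tooth of type $B_i(k)$ on the $k$th cell, for every $k$. Type 0 contributes jumps $(1,1,1)$ to three consecutive cells, and type 1 contributes $(0,3,0)$. The total jump at each point of the $k$th cell is therefore

$$
3-B_i(k-1)+2B_i(k)-B_i(k+1).\tag{3.4}
$$

Split these teeth according to $k$ modulo $R$. In each class write $k=k_0+RJ$, with $-2R\le k_0<-R$ and $0\le J<2^{b+2}$. This includes all teeth that meet $[0,2^b]$, and the first and last centers lie on opposite sides of that interval.

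Iterated sums and products of integers have formulas of logarithmic depth [2]. So $J\mapsto B_i(k_0+RJ)$ has depth $O(\log L)$, uniformly for $R\le2^L$. We may therefore take for $R$ the number $L^{O(1)}$ supplied by Lemma 3.4. After translation, that lemma realizes each class on $[0,2^b]$.

Multiply the costs of these networks by $\eta_i$, and connect them in series over all $M$, all $i$ and all classes. By (3.3) and (3.4), the resulting jumps fall short of those of the interpolant of $P$ by the constant

$$
\mu+w^{2^b}-3\sum_M\sum_i\eta_i\ \ge\ \mu-3b\delta\mu=0 .
$$

A constant jump $\tau\ge0$ is supplied by the conjugate of $\sum_{j=1}^{2^b}(z-j\tau)^+$, using Lemma 3.3. One more series arc, with bounds $0$ and $2^b$, fixes the domain and the slope, and $c_0$ fixes the constant. □

For a smooth convex function $\psi$ and a compact interval $I$, let $\psi_I$ agree with $\psi$ on $I$ and follow its end tangents outside $I$.

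PROPOSITION 3.6. *There is an absolute constant $\gamma\ge1$ with the following properties. Let $\psi$ be analytic on $\mathbb R$ with $\psi''>0$.*

*(a) For each compact interval $I$, there is a network of size $O(\log^\gamma(1/\varepsilon))$ with $|\Phi_N-\psi_I|\le\varepsilon$ on $\mathbb R$ and with all slopes of $\Phi_N$ in $\psi'(I)$.*

*(b) Suppose that $\psi$ is even and $\psi''$ is periodic. For every $\Lambda\ge2$ there are an interval $I\supset[-\Lambda,\Lambda]$ and a network of size $O(\log^\gamma(1/\varepsilon)+\log\Lambda)$ with $|\Phi_N-\psi_I|\le\varepsilon$ on $\mathbb R$.*

*Proof.* (a) The conjugate $e$ of $\psi$ is analytic near $\psi'(I)$, with $e''>0$. Let $b$ be large. Cut $\psi'(I)$ into $O(b)$ equal pieces, so short that $e''$ varies by a factor at most $1+1/(4b)$ on each piece together with its two adjacent translates. There, a Taylor polynomial of degree $O(b)$ approximates $e$ and $e''$ within $O(2^{-b})$.

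Rescale the piece to $[0,2^b]$, round the coefficients to multiples of $2^{-O(b^2)}$, and clear denominators. Lemma 3.5 applies with $L=O(b^2)$. Scaling back, we obtain a network within $O(2^{-b})$ of $e$ on the piece.

By convexity, $e$ on $\psi'(I)$ is the infimal convolution of its pieces, up to a translation and a constant. So the parallel connection of these networks has domain $\psi'(I)$ and error $O(b2^{-b})$. Take $b=O(\log(1/\varepsilon))$ and pass to conjugates.

(b) Let $2a$ be a period of $\psi''$, and put $a_j=2^ja$ and $s_j=\psi'(a_j)$. Since $\psi''$ is symmetric about $a_j$, we have $s_{j+1}=2s_j$ and

$$
\psi(z)=\psi(2a_j-z)+2s_j(z-a_j).
$$

Let $\Psi_0$ be the approximant of $\psi_{[0,a]}$ from (a), with error $\varepsilon/2$. Define

$$
\Psi_{j+1}(z)=\Psi_j(z_0)-s_jz_0+s_jz,\qquad z_0=\min\{z,2a_j-z\}.
$$

By induction, $\Psi_j$ is within $\varepsilon/2$ of $\psi_{[0,a_j]}$ and has slopes in $[0,s_j]$. Thus $\Psi_j(z)-s_jz/2$ is $(s_j/2)$-Lipschitz, and by Lemma 3.2 each step costs $O(1)$ terms. Use $\Psi_j(z)+\Psi_j(-z)-\psi(0)$ for the first $j$ with $a_j\ge\Lambda$. □

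## 4. Approximation with Any Number of Factories

A *smooth network* is a graph with $p$ poles whose arcs carry analytic functions $\psi_a$ with $\psi_a''>0$. Its function $\Theta$ is defined by the minimization in (2.1).

Suppose that for every $v\in K$ the minimum is attained with all price differences interior to compact intervals $I_a$. A local minimum of a convex function is global, so replacing each $\psi_a$ by $(\psi_a)_{I_a}$ leaves $\Theta$ unchanged on $K$. We can then replace each arc by a network from Proposition 3.6. The result is an ordinary network, and its error on $K$ is at most the sum of the errors of the arcs. We refer to this as *substitution*.

### 4.1. A plane wave in any direction

An arc sees only one difference $v_i-v_j$. An inner node tied to the poles by quadratic arcs, however, follows a weighted average of their prices. The difference of two such averages can point in any direction. Loading the two nodes with a nonlinear arc disturbs them, but this effect can be compensated exactly.

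For probability vectors $\alpha,\beta\in\mathbb R^p$, put $\ell(v)=(\alpha-\beta)\cdot v$ and

$$
q_{\alpha\beta}(v)=\frac12\sum_{i<j}(\alpha_i\alpha_j+\beta_i\beta_j)(v_i-v_j)^2+\frac{\ell(v)^2}8,\qquad \Gamma_{\alpha\beta}(v)=q_{\alpha\beta}(v)+\frac{\cos\ell(v)}{16}.
$$

LEMMA 4.1. *On the ball $K$ of radius $\Lambda\ge2$ in $H$, we have $s(\Gamma_{\alpha\beta},K,\varepsilon)=O(\log^\gamma(1/\varepsilon)+\log\Lambda)$, uniformly in $\alpha$ and $\beta$.*

*Proof.* Let $\varphi(t)=t^2/8+(\cos t)/16$. Then $3/16\le\varphi''\le5/16$. The function $e(y)=\varphi^*(y)-y^2$ is therefore analytic, with $6/5\le e''\le10/3$. Put $\psi=e^*$.

The function $\psi$ is even and analytic, and $\psi''>0$. The derivative $\varphi'$ is the sum of a linear and a periodic function. This property passes to inverse functions, so it holds for $e'$ and for $\psi'$. Thus $\psi''$ is periodic. Since $y^2$ is the conjugate of $t^2/4$,

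$$
\min_t\big\{\psi(t)+(\ell-t)^2/4\big\}=\varphi(\ell).\tag{4.1}
$$

Take two inner nodes with prices $u,u'$, and consider the smooth network with objective

$$
\frac12\sum_i\alpha_i(v_i-u)^2+\frac12\sum_i\beta_i(v_i-u')^2+\psi(u-u'),
$$

omitting arcs with a zero coefficient. We have

$$
\sum_i\alpha_i(v_i-u)^2=\sum_{i<j}\alpha_i\alpha_j(v_i-v_j)^2+(u-\alpha\cdot v)^2,
$$

and likewise for $\beta$. For fixed $t=u-u'$, the minimum of $\frac12(u-\alpha\cdot v)^2+\frac12(u'-\beta\cdot v)^2$ is $(\ell(v)-t)^2/4$. By (4.1), the function of this network is $\Gamma_{\alpha\beta}$.

The optimal $t$ lies between $0$ and $\ell(v)$, so all optimal price differences are $O(\Lambda)$. Substitute, applying Proposition 3.6(b) to the two fixed functions $\psi$ and $t^2/2$. □

### 4.2. Small perturbations of the quadratic

We now superpose plane waves under a Fourier condition of the type introduced by Barron [1].

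PROPOSITION 4.2. *Let $K\subset H$ be compact, let $K'$ be a compact neighborhood of $K$, and let $k>(p+3)/2$ be an integer. There is $\eta>0$ such that the following hold for every $h$ that is $C^k$ near $K'$ and satisfies $\|h\|_{C^k(K')}\le\eta$.*

*(a) $s(Q+h,K,\varepsilon)=O(\varepsilon^{-(p-1)/k}\log^\gamma(1/\varepsilon))$.*

*(b) If the derivatives of $h$ of each order $j$ are bounded on $K'$ by $A^{j+1}j!$, then $s(Q+h,K,\varepsilon)=O(\log^{\gamma+2(p-1)}(1/\varepsilon))$.*

*The constants depend only on $p,k,K,K'$ and, in (b), on $A$.*

*Proof.* Fix a function $\chi$ that equals 1 on $K$, is supported in the interior of $K'$, and has derivatives of order $j$ bounded by $A_0^{j+1}(j!)^2$. Such cutoffs exist [9, Section 1.4]. Expand $\chi h$ in a Fourier series on a large cube in $H$:

$$
\chi h=a_0+\sum_{\omega\ne0}a_\omega\cos(\omega\cdot v+\vartheta_\omega),\qquad a_\omega\ge0 .
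$$

The frequencies lie in a lattice of dimension $p-1$ in $H$. Since $2k-4>p-1$, the Cauchy–Schwarz inequality and Parseval's identity give

$$
\sum_\omega a_\omega|\omega|^2\le\Big(\sum_\omega a_\omega^2|\omega|^{2k}\Big)^{1/2}\Big(\sum_\omega|\omega|^{4-2k}\Big)^{1/2}=O(\eta).\tag{4.2}
$$

We replace the series by a finite sum with frequencies of norm $O(\Lambda)$ and error at most $\varepsilon/2$.

In case (a), take a de la Vallée Poussin mean. It multiplies each $a_\omega$ by a number in $[0,1]$, so (4.2) still holds. By Jackson's theorem its error is $O(\Lambda^{-k})$ [17]. Thus $\Lambda=O(\varepsilon^{-1/k})$ suffices.

In case (b), the derivatives of $\chi h$ of order $j$ are bounded by $A_1^{j+1}(j!)^2$. Integration by parts gives $a_\omega\le A_2\exp(-|\omega|^{1/2}/A_2)$. Thus truncation at $\Lambda=O(\log^2(1/\varepsilon))$ suffices.

Consider one of the $O(\Lambda^{p-1})$ remaining terms. Since $\sum_i\omega_i=0$, we can write $\omega=\lambda_\omega(\alpha-\beta)$, where $\lambda_\omega=\sum_i\omega_i^+$ and $\alpha,\beta$ are probability vectors with disjoint supports. Choose $\xi\in H$ of bounded norm with $(\alpha-\beta)\cdot\xi=\vartheta_\omega$, and write $q_\omega=q_{\alpha\beta}$. Then

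$$
a_\omega\cos(\omega\cdot v+\vartheta_\omega)=16a_\omega\Gamma_{\alpha\beta}(\lambda_\omega v+\xi)-16a_\omega\lambda_\omega^2q_\omega(v)+\text{affine}.\tag{4.3}
$$

The squares $(v_i-v_j)^2$, $i<j$, form a basis of the quadratic forms on $H$, and the forms $q_\omega$ have bounded coefficients in this basis. By (4.2), if $\eta$ is small enough, then

$$
Q-16\sum_\omega a_\omega\lambda_\omega^2q_\omega=\frac12\sum_{i<j}\kappa_{ij}(v_i-v_j)^2\qquad\text{with}\quad\frac12\le\kappa_{ij}\le\frac32 .
$$

This is the function of a smooth network with quadratic arcs between the poles. What remains of $Q$ plus the finite sum is an affine function and a nonnegative combination of the functions $\Gamma_{\alpha\beta}(\lambda_\omega v+\xi)$. The coefficients $16a_\omega$ of this combination have a bounded sum.

Approximate each of these functions within a small constant multiple of $\varepsilon$ by Lemma 4.1, and identify the poles. The total size is $O(\Lambda^{p-1}(\log^\gamma(1/\varepsilon)+\log\Lambda))$. □

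### 4.3. The main theorem

Proposition 4.2 covers only functions close to a quadratic. To reach every strictly attainable function, we let a network of fixed size do the coarse work. Attainability gives only uniform approximation, so we first upgrade it to approximation of derivatives.

LEMMA 4.3. *Let $\Phi_0$ be of class $C^k$ and attainable on $U$. Let $K'\subset U$ be compact and let $\eta>0$. There is an analytic function $\Xi$ on $H$ with $\|\Phi_0-\Xi\|_{C^k(K')}\le\eta$ and with $s(\Xi,K,\varepsilon)=O(\log^\gamma(1/\varepsilon))$ for every compact $K$.*

*Proof.* We first smooth an arbitrary network $N$. In (2.1) write

$$
\psi_a(t)=\tfrac12(l_a+u_a)(t-c_a)+\tfrac12(u_a-l_a)|t-c_a| .
$$

Replace $|t-c_a|$ by $\sqrt{(t-c_a)^2+\tau^2}$, and add $\tau t^2$ to each arc function. Also join pole 1 to every inner node by an arc with function $\tau t^2$.

The objective of this smooth network is analytic and strongly convex in the inner prices. By the implicit function theorem, its minimizer and its function $\Theta_\tau$ are analytic in $v$. Substitution gives $s(\Theta_\tau,K,\varepsilon)=O(\log^\gamma(1/\varepsilon))$ on every compact $K$.

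We have $\Theta_\tau\ge\Phi_N$. Inserting a minimizer of (2.1) shows that $\Theta_\tau\to\Phi_N$ pointwise as $\tau\to0$. The functions are convex, so the convergence is uniform on compact sets. Hence $\Phi_0$ is a uniform limit of such functions $\Theta$ on each compact subset of $U$.

Fix a smooth nonnegative mollifier $\rho$ with support so small that $K''=K'-\operatorname{supp}\rho$ lies in $U$ and

$$
\|\Phi_0-\Phi_0*\rho\|_{C^k(K')}\le\eta/3 .
$$

Differentiating $\rho$ in the convolution shows that

$$
\|(\Phi_0-\Theta)*\rho\|_{C^k(K')}\le C_\rho\max_{K''}|\Phi_0-\Theta| .
$$

Choose $\Theta$ so that the right side is at most $\eta/3$. Since $\Theta$ is smooth, Riemann sums for $\Theta*\rho$ converge in $C^k(K')$. Let $\Xi$ be such a sum with error at most $\eta/3$. It is a fixed nonnegative combination of finitely many translates of $\Theta$, so it has the stated properties. □

THEOREM 4.4. *Fix $p\ge2$. Let $\Phi$ be strictly attainable on an open set $U\subset H$, and let $K\subset U$ be compact.*

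*(a) If $\Phi$ is analytic, then $s(\Phi,K,\varepsilon)=O(\log^{\gamma+2(p-1)}(1/\varepsilon))$.*

*(b) If $\Phi$ is of class $C^k$ for an integer $k>(p+3)/2$, then $s(\Phi,K,\varepsilon)=O(\varepsilon^{-(p-1)/k}\log^\gamma(1/\varepsilon))$.*

*Likewise, let $f$ be strictly attainable on an open convex set, with a positive definite Hessian and the smoothness in (a) or (b). Then on each compact subset, $f$ is within $\varepsilon$ of $f_N$ for a network of the corresponding size. The implied constants depend on the function and the compact set.*

*Proof.* In case (a), fix any integer $k>(p+3)/2$. Let $K'\subset U$ be a compact neighborhood of $K$, and take $\eta$ from Proposition 4.2. Choose $\delta>0$ such that $\Phi_0=\Phi-\delta Q$ is attainable. By Lemma 4.3 there is $\Xi$ such that $h=(\Phi_0-\Xi)/\delta$ has $C^k(K')$ norm at most $\eta$. Then

$$
\Phi=\Xi+\delta(Q+h).
$$

The functions $\Xi$ and $h$ do not depend on $\varepsilon$. In case (a), $h$ is analytic near $K'$ and so satisfies the bounds in Proposition 4.2(b).

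Approximate $\Xi$ by Lemma 4.3 and $Q+h$ by Proposition 4.2, and identify the poles of the two networks. This proves (a) and (b). The statement about $f$ follows from Lemma 2.1 with the roles of $f$ and $\Phi$ interchanged. □

### 4.4. Example

Let $p=3$ and $\Phi=Q+a\cos(2v_1-v_2-v_3)$, where $a\ge0$. Here $\lambda=2$, $\alpha=(1,0,0)$ and $\beta=(0,\frac12,\frac12)$, and

$$
q_{\alpha\beta}=\tfrac1{16}(v_1-v_2)^2+\tfrac1{16}(v_1-v_3)^2+\tfrac3{32}(v_2-v_3)^2 .
$$

By (4.3), $\Phi$ equals $16a\,\Gamma_{\alpha\beta}(2v)$ plus three quadratic arcs between the poles, with coefficients

$$
\kappa_{12}=\kappa_{13}=1-8a,\qquad\kappa_{23}=1-12a .
$$

So $\Phi$ is strictly attainable on $H$ for $a<1/12$. For $a>1/2$ the derivative $\partial^2\Phi/\partial v_1\partial v_2$ is positive somewhere, and Corollary 5.2 below shows that $\Phi$ is not attainable on $H$.

## 5. Consequences and a Lower Bound

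We first show that, for analytic functions, the margin in Theorem 4.4 excludes only one point on each line parallel to $Q$.

COROLLARY 5.1. *Let $U$ be a nonempty bounded open set, and let $\Phi$ be analytic near its closure. There is a finite $t_0$ with the following properties. For $t<t_0$, the function $\Phi+tQ$ is not attainable on $U$. For $t>t_0$, it satisfies the bound of Theorem 4.4(a) on every compact subset of $U$.*

*Proof.* Let $t_0$ be the infimum of those $t$ for which $\Phi+tQ$ is attainable. Proposition 4.2 with $h=\Phi/t$ shows that $t_0<\infty$. Attainable functions are locally convex, so $t_0>-\infty$. For $t>t_0$ the function is strictly attainable. □

Locally, attainability can be read off from the Hessian, apart from borderline cases.

COROLLARY 5.2. *Let $\Phi$ be of class $C^k$ near $v^0$, where $k>(p+3)/2$. If $\partial^2\Phi/\partial v_i\partial v_j<0$ at $v^0$ for all $i\ne j$, then $\Phi$ is strictly attainable near $v^0$. If one of these derivatives is positive, then $\Phi$ is not attainable on any neighborhood of $v^0$.*

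*Proof.* Let $-\kappa_{ij}$ denote these derivatives. Since $\Phi$ is invariant under adding a constant to all prices,

$$
r^{-2}\Phi(v^0+rv)=\text{affine}+\frac12\sum_{i<j}\kappa_{ij}(v_i-v_j)^2+h_r(v),
$$

where $h_r\to0$ in $C^k$ on the ball of radius 2 as $r\to0$. Suppose that $2\delta=\min\kappa_{ij}>0$. For small $r$, Proposition 4.2 shows that $\delta Q+h_r$ is attainable on the open unit ball. The quadratic part minus $2\delta Q$ is also attainable. Scaling back, $\Phi-\delta Q$ is attainable near $v^0$.

Conversely, a convex function of $v_i-v_j$ is submodular. Sums, partial minimization and limits preserve submodularity [15]. By (2.1), an attainable $C^2$ function therefore has nonpositive mixed derivatives. □

For three factories, with $y_1,y_2$ as coordinates, the sufficient condition reads $0<f_{12}<\min\{f_{11},f_{22}\}$, where the subscripts denote partial derivatives.

The next consequence concerns the objective $F=f+g$ that the algorithms of Section 1 minimize. Even with a separable quadratic production cost and a small network, it can approximate any analytic function.

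COROLLARY 5.3. *Let $h$ be analytic near a compact convex set $K\subset H$. There is $\Lambda>0$ such that, with $g(y)=-\frac\Lambda2\sum_iy_i^2$, networks of size $O(\log^{\gamma+2(p-1)}(1/\varepsilon))$ achieve $|f_N+g-h|\le\varepsilon$ on $K$.*

*Proof.* Put $f=|y|^2/2+h/\Lambda$ on a small convex neighborhood of $K$. Fix compact neighborhoods $K_1$ of $K$ and $K_2$ of $K_1$ inside it. As $\Lambda\to\infty$, the map $\nabla f$ tends to the identity with all its derivatives. By the inverse function theorem, the Legendre transform of $f$ is then defined near $K_2$ and tends to $|v|^2/2=Q/p$ in $C^k(K_2)$, for every $k$. Also $\nabla f(K)$ lies in the interior of $K_1$ for large $\Lambda$. Apply Proposition 4.2(b) on $K_1$, then Lemma 2.1, and multiply the costs by $\Lambda$. □

The theorem also compresses networks of arbitrary size, once they have been regularized. Below, the expectation describes random perturbations of the prices. The term $\delta Q$ describes transfers between the factories at quadratic cost.

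COROLLARY 5.4. *Fix $p$, a compact set $K$, and $\delta,\tau,L>0$. Let $\xi$ be a standard Gaussian vector in $H$. For every network $N$ such that $\Phi_N$ is $L$-Lipschitz, the function*

$$
\Phi(v)=\mathbb E\,\Phi_N(v+\tau\xi)+\delta Q(v)
$$

*satisfies $s(\Phi,K,\varepsilon)=O(\log^{\gamma+2(p-1)}(1/\varepsilon))$. The constant does not depend on $N$ or its size.*

*Proof.* Normalize $\Phi_N(0)=0$, and fix $K'$, $k$ and $\eta$ as in Proposition 4.2. The functions $\Phi_0=\mathbb E\,\Phi_N(\cdot+\tau\xi)$ are attainable, being limits of Riemann sums. Differentiating the Gaussian density bounds their derivatives of order $j$ on $K'$ by $A^{j+1}j!$, with $A$ independent of $N$.

By the Arzelà–Ascoli theorem, finitely many of these functions approximate all the others within $\delta\eta/2$ in $C^k(K')$. Apply Lemma 4.3 to each of them with tolerance $\delta\eta/2$. The proof of Theorem 4.4(a) can then choose $\Xi$ from a fixed finite list, so all its constants are uniform. □

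Finally, the exponent in Theorem 4.4(b) cannot be lowered, even with arbitrary real data. The proof is an entropy argument in the manner of [13].

THEOREM 5.5. *Let $k>(p+3)/2$ be an integer and let $K$ be the unit ball of $H$. There is $c>0$ such that, for every small $\varepsilon$, some smooth $h$ with $\|h\|_{C^k}\le1$ makes $Q+h$ strictly attainable near $K$, with margin $\delta=1/2$, and*

$$
s(Q+h,K,\varepsilon)\ \ge\ c\,\varepsilon^{-(p-1)/k}\big/\log(1/\varepsilon).
$$

*Proof.* Take $\eta\le1$ from Proposition 4.2 for the ball of radius 2. In the ball $K/2$, place $r=\Theta(\varepsilon^{-(p-1)/k})$ smooth bumps with disjoint supports, height $5\varepsilon$ and $C^k$ norm at most $\eta/2$. Let $h$ range over their $2^r$ partial sums. Each $Q/2+h$ is attainable near $K$, and any two of these functions differ by $5\varepsilon$ somewhere in $K/2$.

Suppose that every $Q+h$ is within $\varepsilon$ of some $\Phi_N$ on $K$, with $N$ of size at most $\sigma\le r$. We show that each such $\Phi_N$ is determined on $K/2$, within $\varepsilon$, by $O(\sigma\log(\sigma/\varepsilon))$ bits. Distinct $h$ must then have distinct descriptions, so $r=O(\sigma\log(\sigma/\varepsilon))$, which proves the theorem.

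Since $\Phi_N$ is convex and bounded on $K$, its subgradients on $K/2$ are $O(1)$. Subtract an optimal flow and optimal node prices for $v=0$. This changes $\Phi_N$ by an affine function with bounded coefficients, and makes every arc function nonnegative and zero at zero. The new network can therefore be written with at most $2\sigma$ arcs, each with bounds $[0,u_a]$ and cost $c_a\ge0$.

Let $v\in K/2$. As the costs are nonnegative, there is an optimal flow without cycles. Its vector of net outflows is a subgradient, so it carries $O(1)$ on each arc. We may thus cap all $u_a$ at $O(1)$.

Truncating the node prices to $[-1/2,1/2]$ does not increase any term $u_a(v_i-v_j-c_a)^+$. The minimum in (2.1) may therefore be taken over such prices, and arcs with $c_a>1$ may be deleted.

All remaining data are bounded. Rounding them, together with the affine part, to multiples of a small constant times $\varepsilon/\sigma$ changes the function by at most $\varepsilon$. The graph itself takes $O(\sigma\log2\sigma)$ bits. □

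## 6. Concluding Remarks

For a fixed number of factories, an analytic function that shipping costs can approximate with a margin can be approximated to $b$ digits by a network of size polynomial in $b$. Thus a small number of warehouses places no further restriction on the smooth shape of $f$. By Corollary 5.3, it places none on the analytic shape of $F$.

Our results have several limits. They assert existence: Lemma 4.3 gives no bound on the fixed coarse network, and the exponent $\gamma$ is too large for practical use. The data are real, so we make no claim about integral instances with a given total demand. We have not treated the borderline case $t=t_0$ of Corollary 5.1, or smoothness $k\le(p+3)/2$.

We also have no formula for $t_0$. In view of the discrete counterexamples [16, 21], we do not expect the local criterion of Corollary 5.2 to be sufficient globally for large $p$. Lastly, Lemma 3.5 relies on nearly constant curvature. We were unable to decide whether every univariate convex function with small Boolean formulas, however irregular, has a network of polynomial size.
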